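# Tractable by Design: Ladders on Which Scaling Laws Can Be Fitted to a Fixed Relative Tolerance in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound can certify a scaling law fit and bound the forecasts of all near-optimal fits, but its worst-case cost is exponential in the number of parameters. We show that the choice of ladder can remove this cost. We study additive power laws in $k$ covariates under the log-residual Huber loss. Each covariate can be set independently to one of boundedly many levels, and the losses and the terms of the law have bounded dynamic range. The tolerance is a fixed fraction of a given bound on the best attainable loss, and this bound may be polynomially small. We give a ladder of $O(k)$ runs, made of random pairs of similar configurations, on which a near-optimal fit and the prediction envelope can be computed in polynomial time with probability $0.99$. The law need not be correct, and no noise model is assumed. On orthogonal arrays of large constant strength, the guarantee is deterministic. Some condition on the ladder is necessary: the problem is NP-hard on general ladders and, when the Huber parameter is part of the input, on orthogonal arrays of strength three.

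## 1 Introduction

A scaling law is estimated by training a ladder of models and fitting a curve such as

$$L(x;\theta)=E+\sum_{i=1}^k A_i x_i^{-\alpha_i},\qquad \theta=(E,A_1,\alpha_1,\dots,A_k,\alpha_k),\tag{1}$$

to their losses (Hoffmann et al., 2022). Mlodozeniec and Frei (2026) showed that fits of almost equal quality can give very different forecasts. They proposed certifying the fit and reporting the envelope of all near-optimal forecasts. Their algorithms need at most $(Cd/\epsilon)^d$ iterations for $d=2k+1$ parameters and tolerance $\epsilon$. They asked what the complexity of the problem is, and in particular how it depends on the ladder.

The question matters because scaling laws are growing. Laws for data mixtures and hyperparameters can have twenty or more parameters, and they are fitted by restarts or basin hopping with no guarantee (Shukor et al., 2025; Li et al., 2026).

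We show that the ladder decides whether the dependence on $d$ can be polynomial. Our contributions, all under the boundedness assumption of Section 2.1, are as follows.

1. **A tractable ladder of linear size.** Suppose the runs come in random pairs that share most of their covariates. For each fixed relative tolerance, $O(k)$ runs then suffice to compute a near-optimal fit and the prediction envelope in polynomial time, with probability $0.99$. The true loss surface need not be additive or smooth. It must be fixed before the ladder is drawn.
2. **Deterministic certificates.** On orthogonal arrays of large constant strength, the same outputs can be computed even for adversarial data.
3. **Hard ladders.** On general ladders, no constant-factor approximation runs in polynomial time unless P = NP. When the Huber parameter is part of the input, even strength three does not give an approximation scheme.

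The main tool is an inequality showing that the fitting loss depends on the many small terms of a law only through a few statistics. Their number does not grow with $k$, and pairs of similar runs reveal which statistics they are.

## 2 Background

### 2.1 The Fitting Problem

**Parametric form.** There are $k\ge2$ covariates. Covariate $i$ takes values in a set $X_i$ of $m\ge2$ levels, rescaled so that the smallest is $1$. The *grid* is $\prod_iX_i$, and $\mu$ is the uniform distribution on it. The search domain $\Theta$ is a closed box in the coordinates of (1).

**Assumption (bounded range).** For some $\Lambda\ge3$, every observed loss lies in $[1/\Lambda,\Lambda]$, and every $\theta\in\Theta$ satisfies

$$1/\Lambda\le E\le\Lambda,\qquad 0\le A_i\le\Lambda,\qquad 1\le x^{\alpha_i}\le\Lambda\quad(x\in X_i).$$

In particular, each law varies by a factor of at most $\Lambda$ over the grid. Amplitudes and exponents may vanish.

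**Fitting loss.** Write $h=\operatorname{Huber}_\delta$, so that $h(z)=z^2/2$ for $|z|\le\delta$ and $h(z)=\delta(|z|-\delta/2)$ otherwise. For $N$ runs on the grid, with repetitions allowed, let

$$L_{\rm fit}(\theta)=\frac1N\sum_{n=1}^N h\big(\log L(x^{(n)};\theta)-\log y^{(n)}\big).$$

Let $L^\star$ be its minimum over $\Theta$, and let $\mathcal S_\rho=\{\theta\in\Theta:L_{\rm fit}(\theta)\le L^\star+\rho\}$.

**Task.** The input includes a bound $\ell\in(0,h(1)]$ on the best attainable loss and a relative tolerance $\gamma\in(0,1]$. Put $\epsilon=\gamma\ell$. The restriction $\ell\le h(1)$ asks, roughly, that some law fit to within a factor $e$. Given also a target $x^*\in\mathbb R_{>0}^k$ and a threshold $\rho\in[0,\ell]$, the task is to return

- a **fit** $\hat\theta\in\mathcal S_\epsilon$, and
- an **envelope**, meaning laws $\theta^-,\theta^+\in\mathcal S_{\rho+\epsilon}$ such that $L(x^*;\theta^-)\le L(x^*;\theta)\le L(x^*;\theta^+)$ for every $\theta\in\mathcal S_\rho$.

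These are guarantees (a) and (c) of Theorem 1 of Mlodozeniec and Frei (2026). We count arithmetic operations and evaluations of elementary functions. Inverse-polynomial precision suffices throughout.

### 2.2 Two Ladder Designs

**Sibling ladders.** Fix $q\in(0,1/2]$. To draw a *sibling pair*, draw $x\sim\mu$ and a set $R\subseteq[k]$ containing each index independently with probability $q$. Obtain $x'$ from $x$ by resampling the coordinates in $R$. A sibling ladder consists of $N/2$ independent pairs, with each $R$ recorded. All runs are chosen before any is trained.

**Orthogonal arrays.** A ladder has *strength* $t$ if every set of at most $t$ covariates takes each combination of levels equally often (Rao, 1947). When $m$ is a prime power, Reed–Solomon codes give such ladders with at most $(mk)^t$ runs.

## 3 Hard Ladders

Strength two already makes the effects of different covariates exactly uncorrelated. One might expect this to make fitting easy, but it does not.

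**Theorem 1.** *Take levels $\{1,2,4,8\}$ and the domain $E\in[1/4,2]$, $A_i\in[0,1]$, $\alpha_i\in[1,2]$. There are constants $c,\gamma_0>0$ such that the following are NP-hard, on instances satisfying the assumption with $\Lambda=64$.*

*(a) **General ladders.** With $\delta=10^{-3}$, distinguish $L^\star=0$ from $L^\star\ge ck^{-3}$.*

*(b) **Strength three.** With $\delta=1/(4\sqrt k)$ and a given $\ell=\Theta(1/k)$, distinguish $L^\star\le\ell$ from $L^\star\ge(1+\gamma_0)\ell$.*

*(c) **Any fixed strength $t$.** With $\delta=10^{-3}$ and a given $\ell=\Theta(1)$, distinguish $L^\star\le\ell$ from $L^\star\ge(1+k^{-O(t)})\ell$.*

Unless P = NP, an efficient algorithm must therefore use more about the ladder than its first three moments. On arrays of fixed strength, it also cannot be polynomial in $1/\gamma$.

## 4 Fits and Envelopes in Polynomial Time

We write $\mathrm{poly}$ for any quantity bounded by $(m\Lambda/\gamma)^C$ with $C$ an absolute constant. Such quantities do not depend on $k$, $N$, $\delta$ or $\ell$.

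**Theorem 2.** *Under the bounded-range assumption, there are $q$ and $M$ with $1/q,M\le\mathrm{poly}$, and an algorithm with running time $k^M(N/\ell)^{O(1)}$, such that the following hold for every $\delta>0$.*

*(a) **Sibling ladders.** Fix any conditional distribution of $y\in[1/\Lambda,\Lambda]$ given $x$, and let*
$$F(\theta)=\mathbb E\,h\big(\log L(x;\theta)-\log y\big),\qquad x\sim\mu.$$
*Suppose $\min_\Theta F\le\ell$. Draw a sibling ladder with $N\ge Mk$ runs, and draw their losses independently given the ladder. With probability at least $0.99$, the algorithm returns a fit and an envelope, and moreover $F(\hat\theta)\le\min_\Theta F+\epsilon$.*

*(b) **Orthogonal arrays.** On every ladder of strength $M$, and for all data with $L^\star\le\ell$, the algorithm deterministically returns a fit and an envelope.*

In (a), a ladder of linear size yields a law that is also nearly optimal over all $m^k$ configurations.

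In (b), the loss of any heuristic fit can serve as $\ell$, provided it is at most $h(1)$. Alternatively, one can try $\ell=h(1),h(1)/2,\dots$ down to a floor $\ell_0$ and keep the best result. Whenever $L^\star\le h(1)$, its loss is at most $L^\star+2\gamma\max\{L^\star,\ell_0\}$.

We now describe the main inequality and the algorithm. The proofs are in Appendix A.

### 4.1 The Loss Depends on Few Directions

**Notation.** Let $\mathcal A$ be the space of real additive functions $u(x)=\bar u+\sum_iu_i(x_i)$, where each $u_i$ has mean zero. Let $\mathcal A_0$ be the subspace with $\bar u=0$. Norms are those of $L^2(\mu)$, so $\|u\|^2=\bar u^2+\sum_i\|u_i\|^2$. Write $u_R=\sum_{i\in R}u_i$. Every law $z_\theta=L(\cdot;\theta)$ belongs to $\mathcal A$.

For a complex function $c$ on the grid, define its *sibling form* on the complexification of $\mathcal A_0$ by

$$\Gamma_c(w)=\mathbb E\Big[c(x)w_R(x)\,\overline{c(x')w_R(x')}\Big].\tag{2}$$

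**Lemma 3 (Sibling inequality).** *Let $\|c\|\le1$. Then $\Gamma_c$ is positive semidefinite, with trace at most $1$.*

*Moreover, let $W\ge1$, $q\le1/(2W^2)$ and $\tau\le1$. Let $u,u'\in\mathcal A_0$ have norm at most $W$. Suppose that for each $i$, either $u_i=u_i'$ or $\|u_i\|_\infty,\|u_i'\|_\infty\le\tau$. Then*

$$\Big|\mathbb E_\mu\, c\,\big(e^{\mathrm iu'}-e^{\mathrm iu}\big)\Big|\le\frac2q\,\Gamma_c(u'-u)^{1/2}+\frac12\Big|\|u'\|^2-\|u\|^2\Big|+O\!\left(\frac{\tau W}{q}\right).$$

The trace bound leaves at most $1/\lambda$ eigenvalues above $\lambda$, whatever the value of $k$. The small components of $u$ therefore matter only through their total variance and their projection on a few directions. Since (2) is a second-moment matrix of size less than $km$, it can be estimated from a number of pairs linear in $k$.

### 4.2 The Algorithm

Define the residual scale $\sigma\le1$ by $h(\sigma)=\ell$. The constants $B$, $p$, $1/\tau$ and $1/\xi$ below are all $\mathrm{poly}$, and are fixed in Appendix A.3.

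**Step 1: a reference surface.** Find $z_0\in\mathcal A$ that minimizes the average of $h(z(x)-y)$ over $\|z\|\le\Lambda^3$, to within $\ell$. This is a convex problem. On a sibling ladder, use only the first half of the pairs. From now on, represent a law by $u=(z_\theta-z_0)/\sigma$.

**Step 2: the directions.** Approximate the normalized loss of each run by a trigonometric polynomial $\sum_jc_j(x,y)e^{\mathrm i\omega_ju(x)}$, as in Lemma 5. On a sibling ladder, let $\hat\Gamma(w)$ be the average over the second half of the pairs of

$$\operatorname{Re}\Big(\sum_jc_j(x,y)\overline{c_j(x',y')}\Big)\,w_R(x)\,w_R(x').$$

On an orthogonal array, let $\hat\Gamma$ be the sum of the sibling forms of the low-degree parts of the $c_j$ (Appendix A.3). Let $P_V$ project onto the top $p$ eigenvectors of $\hat\Gamma$ in $\mathcal A_0$, or onto all of $\mathcal A_0$ if its dimension is smaller.

**Step 3: a short list of laws.** Discretize each parameter interval, including its endpoints. Make the mesh so fine that rounding all parameters, in either direction, changes predictions on the grid by at most $\xi\sigma$. Call $i$ *heavy* if $\|u_i\|_\infty>\tau$. The *signature* of a law consists of

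- its heavy indices and their vectors $u_i$;
- the sum of the contributions of its $k+1$ terms to $\bar u$;
- the sum of the $\|u_i\|^2$; and
- the sum of the $P_Vu_i$, in an orthonormal basis.

Every number is rounded to the nearest multiple of $\xi/(k+1)$ before it is stored or added.

Choose the terms of the law one at a time. For each signature, keep only a partial law with the largest forecast at $x^*$. Discard signatures whose variance entry exceeds $B^2+1$. At the end, also discard those whose recorded $|\bar u|$ exceeds $B+1$. Call the resulting list $\mathcal L$.

**Step 4: selection.** Let $\hat\theta$ minimize $L_{\rm fit}$ on $\mathcal L$. Among members with loss at most $L_{\rm fit}(\hat\theta)+\rho+\epsilon/2$, let $\theta^+$ have the largest forecast. To obtain $\theta^-$, repeat Steps 3 and 4 with smallest forecasts.

### 4.3 Limitations and Future Work

**Size of the constants.** The exponent $M$ is very large. Theorem 2 determines how the cost can grow with the number of parameters, but it does not speed up the five-parameter Chinchilla fit.

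**Scope.** The covariates must be independently adjustable, which excludes IsoFLOP ladders and mixture weights constrained to sum to one. Part (a) is a guarantee over the draw of the ladder and the losses. Only part (b) gives a deterministic certificate.

**Intermediate ladders.** We do not know the smallest strength that suffices for a given $\gamma$. Nor do we know whether $O(k)$ independent runs could replace the pairs. Lower bounds for Gaussian single-index models (Damian et al., 2024) suggest that they could not.

## 5 Related Work

**Scaling law fitting and design.** Mlodozeniec and Frei (2026) introduced the guarantees studied here, and we use their observation that forecasts are monotone in each parameter. For untransformed squared error, Czech et al. (2026) reduce the search to the $k$ exponents. Kricheli et al. (2026) and Li et al. (2026) study how the ladder affects statistical accuracy. We study its effect on computational complexity.

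**Agnostic learning.** The closest techniques are those of Diakonikolas et al. (2021, 2024). They reduce dimension using the top eigenvectors of an influence matrix, and the later paper estimates this matrix from correlated queries. Their results concern Gaussian inputs and additive error. A scaling law lives on a discrete grid and has a nonconvex constraint in every coordinate, so it cannot be projected onto a subspace. Lemma 3 instead compares two admissible laws directly.

Bakshi et al. (2025) use a related dimension reduction to find the closest quantum product state. Polynomial regression works under product distributions (Blais et al., 2010), but it does not return a member of the model class. Gajjar et al. (2024) obtain near-linear sample complexity for actively learning single-index models, without a running time guarantee.

**Other ingredients.** Pairs that share a subset of coordinates appear in Goldreich and Levin (1989), Kushilevitz and Mansour (1993), and Sobol' (1993). Transferring guarantees by matching moments follows Gollakota et al. (2023). Summarizing many small independent terms by a few moments is familiar from covers such as those of Daskalakis and Papadimitriou (2015).

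## 6 Conclusion

A ladder determines both how ambiguous a forecast is and how hard that ambiguity is to compute. For additive power laws of bounded range, at a fixed relative tolerance, the computation is NP-hard on general ladders. It takes polynomial time on arrays of large constant strength and, with high probability, on a linear number of sibling pairs.

## Appendix A. Proofs

### A.1 Preliminaries

The Huber loss is even and convex, hence superadditive on $[0,\infty)$. It also satisfies

$$s\,h(z)\le h(sz)\le s^2h(z)\quad(s\ge1),\qquad h(z+z')\le2h(z)+2h(z').\tag{3}$$

For $u\in\mathcal A$ we have $\|u_i\|_\infty\le\sqrt m\|u_i\|$. Expanding the fourth power and applying Hoeffding's inequality give, respectively,

$$\mathbb E_\mu u^4\le10m\|u\|^4,\qquad(\mathbb E_\mu|u|^s)^{1/s}\le C\sqrt{ms}\,\|u\|\quad(s\ge1).\tag{4}$$

Call a distribution $P$ of observations $o=(x,y)$ *$\zeta$-regular* if, for every $u\in\mathcal A$,

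$$\tfrac12\|u\|^2\le\mathbb E_Pu^2\le2\|u\|^2,\qquad \mathbb E_P[u^21_S]\le\zeta\|u\|^2\ \text{ whenever }P(S)\le\frac{\zeta^2}{40m}.$$

If $x$ has distribution $\mu$, or is uniform on a ladder of strength four, then $P$ is $\zeta$-regular for every $\zeta$. This follows from (4) and Cauchy–Schwarz.

**Lemma 4 (Localization).** *Let $P$ be $\frac14$-regular. Then every $u\in\mathcal A$ satisfies*

$$P\big(|u|\ge\|u\|/3\big)\ge\frac1{640m}.\tag{5}$$

*If $z,z'\in\mathcal A$ and both $\mathbb E_Ph(z-y)$ and $\mathbb E_Ph(z'-y)$ are at most $s\ell$ with $s\ge1$, then $\|z-z'\|\le24000\,ms\sigma$.*

*Proof.* If (5) failed, we would have $u\neq 0$ and $\mathbb E_Pu^2\le(\frac19+\frac14)\|u\|^2$, contradicting regularity. Apply (5) to $u=z-z'$. By (3),

$$h(\|u\|)\le9\cdot640m\,\mathbb E_Ph(u)\le24000\,ms\,h(\sigma)\le h(24000\,ms\sigma).\qquad\square$$

Let $\operatorname{Log}z=\log\max\{z,1/\Lambda\}$. This function is $\Lambda$-Lipschitz and agrees with $\log$ on the predictions of every law. For a reference $z\in\mathcal A$ and an observation $o=(x,y)$, put

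$$r_o=\operatorname{Log}z(x)-\log y,\qquad a_o=\sqrt{1+h(r_o)/\ell},$$

$$\varphi_o(v)=\frac{h\big(\operatorname{Log}(z(x)+\sigma v)-\log y\big)-h(r_o)}{\ell}.$$

**Lemma 5 (Trigonometric approximation).** *Let $1\le B'\le\mathrm{poly}$ and $\eta=\gamma/100$. There are numbers $1/\zeta,J,C_0\le\mathrm{poly}$ and frequencies $\omega_1,\dots,\omega_J$ of size at most $\mathrm{poly}$, all independent of the reference, with the following property.*

*From $o$ and the reference, one can compute a $\mathrm{poly}$-Lipschitz function $\psi_o$ with $\psi_o(0)=0$, and coefficients $|c_j(o)|\le C_0$, such that*

$$\sup_{v\in\mathbb R}\Big|\psi_o(v)-\sum_jc_j(o)e^{\mathrm i\omega_jv}\Big|\le\eta/2.$$

*If $P$ is $\zeta$-regular, $\mathbb E_Pa_o^2\le B'^2$ and $\|u\|\le B'$, then also*

$$\mathbb E_P\big|\varphi_o(u(x))-\psi_o(u(x))\big|\le\eta/2.$$

*Proof.* Let $b=\min\{\sigma,\delta\}$, so that $\ell\ge b\sigma/2$. If $|w|\le\Lambda\sigma|v|$, then $|h'(r_o+w)|\le b(a_o+\Lambda|v|)$. For $b=\delta$ this holds because $|h'|\le\delta$. For $b=\sigma$ it holds because $h'$ is $1$-Lipschitz, $h'^2\le2h$ and $\ell=\sigma^2/2$. Hence, almost everywhere,

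$$|\varphi_o'(v)|\le2\Lambda^2(a_o+|v|).$$

Let $K=11B'\sqrt m/\zeta$. Let $\operatorname{tri}$ be the $4K$-periodic triangle wave that equals the identity on $[-K,K]$, and put

$$\psi_o(v)=1\{a_o\le K\}\,\varphi_o(\operatorname{tri}v).$$

This function is periodic, $4\Lambda^2K$-Lipschitz, and bounded by $C_0=4\Lambda^2K^2$.

The values $\varphi_o(u)$ and $\psi_o(u)$ agree off the event $S=\{a_o>K\text{ or }|u|>K\}$, and $P(S)\le3B'^2/K^2\le\zeta^2/(40m)$. Since $|\operatorname{tri}v|\le|v|$, both values are at most $2\Lambda^2(a_o+|u|)|u|$ in absolute value. Cauchy–Schwarz and regularity bound their expected difference by $10\Lambda^2B'^2\sqrt\zeta$. Choose $\zeta$ to make this $\eta/2$.

Finally, the Fejér mean of $\psi_o$ of order $J'$ has uniform error $O(C_0/\sqrt{J'})$, and its coefficients are bounded by $C_0$. Take $J'\le\mathrm{poly}$ large enough. $\square$

**Lemma 6 (Concentration).** *Let $\hat{\mathbb E}$ denote the average over $n\ge km$ independent sibling pairs, or over their runs.*

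*(i) For a fixed family of $s$-Lipschitz functions $\psi_o$ with $\psi_o(0)=0$,*
$$\mathbb E\sup_{\|u\|\le B'}\big|(\hat{\mathbb E}-\mathbb E)\psi_o(u(x))\big|\le4sB'\sqrt{km/n}.$$

*(ii) Let $|\chi|\le1$ be a fixed real function of a pair and its losses. For $Q(u)=u(x)^2$, and for $Q(u)=\chi\,u_R(x)u_R(x')$,*
$$\mathbb E\sup_{\|u\|\le1}\big|(\hat{\mathbb E}-\mathbb E)Q(u)\big|\le Cm\sqrt{km/n}.$$

*(iii) If $\zeta\le\frac14$ and $n\ge k(m/\zeta)^C$, the empirical distribution of the runs is $\zeta$-regular with probability $0.999$.*

*Proof.* The first members of the pairs form an i.i.d. sample, and so do the second members. Averages over runs can therefore be treated one member at a time.

Part (i) follows from symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). Indeed, the Rademacher average of the unit ball of $\mathcal A$ is at most $\sqrt{\dim\mathcal A/n}$, and $\dim\mathcal A\le km$.

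For (ii), apply (4), conditionally on $R$ where needed. For $\|u\|\le1$, it shows that $Q(u)$ has subexponential norm $O(m)$. Bernstein's inequality and a $\frac14$-net of the sphere of size $9^{km}$ give the bound, as in Vershynin (2018, Theorem 4.6.1).

For (iii), let $\|u\|=1$ and $s=10m/\zeta$. Then

$$\hat{\mathbb E}[u^21_S]\le s\hat P(S)+\hat{\mathbb E}(u^2-s)_+.$$

If $\hat P(S)\le\zeta^2/(40m)$, the first term is at most $\zeta/4$. The expectation of the second is at most $\mathbb E_\mu u^4/(4s)\le\zeta/4$. Now write $(u^2-s)_+=u^2-\min\{u^2,s\}$. By (i), (ii) and Markov's inequality, with probability $0.999$ both empirical averages on the right are uniformly within $\zeta/4$ of their expectations. Both regularity conditions follow. $\square$

### A.2 Proof of Lemma 3

Given $R$ and $x_{R^c}$, the points $x$ and $x'$ are independent and identically distributed. Hence

$$\Gamma_c(w)=\mathbb E\,\big|\mathbb E[c\,w_R\mid R,x_{R^c}]\big|^2\ge0.$$

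Take an orthonormal basis of $\mathcal A_0$ whose elements each depend on one coordinate. The elements belonging to coordinates in $R$ remain orthonormal after conditioning. Bessel's inequality then gives $\operatorname{tr}\Gamma_c\le\|c\|^2\le1$. In particular, $\Gamma_c^{1/2}$ is a seminorm bounded by $\|\cdot\|$.

**An estimate for products.** Let $f_j(x_j)$ be functions with $|f_j|\le1$, means $\bar f_j$, and $\sum_j\operatorname{Var}f_j\le W^2$. We claim that every $w$ satisfies

$$\Big|\sum_i\mathbb E_\mu\Big[c\,w_i\,\bar f_i\prod_{j\ne i}f_j\Big]\Big|\le\frac2q\,\Gamma_c(w)^{1/2}.\tag{6}$$

Define

$$G=\prod_{j\in R}\bar f_j\ \prod_{j\notin R}\Big(\bar f_j+\frac{f_j-\bar f_j}{1-q}\Big).$$

For fixed $x$, the $j$th factor averages to $f_j$ over the choice of $R$. So $\mathbb E_R[1\{i\in R\}G]=q\bar f_i\prod_{j\ne i}f_j$, and the sum in (6) equals $q^{-1}\mathbb E[c\,w_RG]$. Moreover,

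$$\mathbb E|G|^2=\prod_j\Big(|\bar f_j|^2+\frac{\operatorname{Var}f_j}{1-q}\Big)\le\prod_j(1+2q\operatorname{Var}f_j)\le e.$$

Since $G$ depends only on $(R,x_{R^c})$, conditioning and Cauchy–Schwarz give (6).

**Interpolation.** For $s\in[0,1]$, let $f_j=(1-s)e^{\mathrm iu_j}+se^{\mathrm iu_j'}$. Then $|f_j|\le1$ and $\operatorname{Var}f_j\le(1-s)\|u_j\|^2+s\|u_j'\|^2$, so (6) applies. It suffices to bound, for every $s$,

$$\frac{d}{ds}\mathbb E_\mu\Big[c\prod_jf_j\Big]=\sum_{i:\,u_i\ne u_i'}\mathbb E_\mu\Big[c\,d_i\prod_{j\ne i}f_j\Big],\qquad d_i=e^{\mathrm iu_i'}-e^{\mathrm iu_i}.$$

For these indices, $|1-\bar f_i|\le\tau^2/2\le1/2$. We may therefore write

$$d_i=\kappa_if_i+\bar f_iw_i,\qquad\kappa_i=\frac{\mathbb Ed_i}{\bar f_i},$$

where $w_i$ has mean zero. Set $\kappa_i=w_i=0$ for the other indices. By (6), the derivative has modulus at most

$$\Big|\sum_i\kappa_i\Big|+\frac2q\,\Gamma_c(w)^{1/2}.$$

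Let $\nu_i=\|u_i\|+\|u_i'\|$. Taylor expansion gives

$$\kappa_i=\tfrac12\big(\|u_i\|^2-\|u_i'\|^2\big)+O(\tau\nu_i^2),\qquad\|w_i-\mathrm i(u_i'-u_i)\|=O(\tau\nu_i).$$

Since $\sum_i\nu_i^2\le4W^2$, the errors in the first estimate sum to $O(\tau W^2)$. The errors in the second have mean zero and depend on different coordinates, so they are orthogonal. Thus $\|w-\mathrm i(u'-u)\|=O(\tau W)$, and $\Gamma_c(w)^{1/2}\le\Gamma_c(u'-u)^{1/2}+O(\tau W)$. As $W^2\le1/q$, the lemma follows. $\square$

### A.3 Proof of Theorem 2

In case (a), let $P$ be the distribution of one observation. In case (b), let $P$ be the empirical distribution and put $F=L_{\rm fit}$. In both cases, $P$ is $\zeta$-regular for every $\zeta$. Let $\theta^\circ$ minimize $F$, and let $z^\circ=z_{\theta^\circ}$.

**Near-optimal laws are close to the reference.** Since $F(\theta^\circ)\le h(1)$, some observation has log-residual at most $1$ in absolute value. Thus $z^\circ\le\Lambda^2$ at one point, and $z^\circ\le\Lambda^3$ on the whole grid. All log-residuals of $\theta^\circ$ are therefore at most $4\log\Lambda$ in absolute value.

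Any $\theta\in\mathcal S_\rho$ has $L_{\rm fit}(\theta)\le h(4\log\Lambda)+h(1)\le h(5\log\Lambda)$. The same reasoning gives $z_\theta\le\Lambda^7$ on the grid. For these laws and for $\theta^\circ$, (3) yields

$$h(z_\theta-y)\le\Lambda^{14}\,h(\log z_\theta-\log y).\tag{7}$$

In case (a), we assume that the first half of the ladder and the whole ladder are each $\frac14$-regular, and that $\theta^\circ$ has average loss at most $1000\ell$ on each. By Lemma 6 and Markov's inequality, each of these four events has probability at least $0.999$. In case (b), the corresponding statements for the whole ladder hold deterministically.

The surface $z^\circ$ is feasible in Step 1. So (7) and Lemma 4 show that $z_0$, and every $z_\theta$ with $\theta\in\mathcal S_\rho$, lie within $B_1\sigma$ of $z^\circ$. Here $B_1\le\mathrm{poly}$ is deterministic. With reference $z_0$, (3) gives

$$\mathbb E_Ph(r_o)\le2F(\theta^\circ)+2\,\mathbb E_Ph\big(\Lambda(z_0-z^\circ)\big)\le2\ell+2\ell(1+\Lambda^2B_1^2).$$

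Fix $B\le\mathrm{poly}$ with $B\ge2B_1+1$ and $B^2\ge1001+2\Lambda^2B_1^2$. Then $\mathbb E_Pa_o^2\le B^2$. Apply Lemma 5 with $B'=6B$, and set

$$W=6B\max\{1,\max_j|\omega_j|\},\qquad q=\frac1{2W^2}.$$

These choices do not depend on the data.

**Passing to the grid.** We construct functions $\tilde c_j$ on the grid with $\|\tilde c_j\|\le C_0$. Writing $\Psi(u)=\sum_j\mathbb E_\mu[\tilde c_je^{\mathrm i\omega_ju}]$, they will satisfy

$$\big|\mathbb E_P\varphi_o(u(x))-\Psi(u)\big|\le2\eta\qquad(\|u\|\le6B).\tag{8}$$

In case (a), take $\tilde c_j(x)=\mathbb E[c_j(x,y)\mid x]$, with $z_0$ held fixed. Then (8) follows from Lemma 5.

In case (b), let the strength be at least $2D$. Say that a function has degree at most $D$ if it is a sum of functions of at most $D$ covariates. Restriction to the ladder preserves the $L^2$ norm of such functions. Hence there is a $\tilde c_j$ of degree at most $D$, with $\|\tilde c_j\|\le C_0$, such that

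$$\mathbb E_\mu[\tilde c_jg]=\mathbb E_P[c_jg]\quad\text{for every $g$ of degree at most $D$.}$$

Let $g$ be the Taylor polynomial of $e^{\mathrm i\omega_ju}$ of degree $D-1$ in $u$. Its error is at most $|\omega_ju|^D/D!$ pointwise. This bound has the same $L^2$ norm under $P$ and under $\mu$, and by (4) that norm is at most $(CW\sqrt{m/D})^D$. Choose $D\le\mathrm{poly}$ to make it at most $\eta/(2JC_0)$. Together with Lemma 5, this gives (8).

**The directions.** Let $\Gamma=\sum_j\Gamma_{\tilde c_j}$. By Lemma 3, its trace is at most $T=JC_0^2$. Let $\lambda\ge1/\mathrm{poly}$ be chosen below, and put $p=\lceil T/\lambda\rceil$.

In case (b), we compute $\hat\Gamma=\Gamma$ by expanding the $\tilde c_j$ in an orthonormal product basis. This takes time $NJ(km)^{O(D)}$, because each term of (2) then involves at most $2D+2$ coordinates.

In case (a), condition on the first half of the ladder. The two losses of a pair are conditionally independent, so $\hat\Gamma$ is unbiased for $\Gamma$. Lemma 6(ii) gives $\|\hat\Gamma-\Gamma\|_{\rm op}\le\lambda$ with probability $0.999$, once $N\ge k\cdot\mathrm{poly}$.

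In either case, Weyl's inequality bounds the $(p+1)$st eigenvalue of $\hat\Gamma$ by $2\lambda$. So $\Gamma(w)\le3\lambda\|w\|^2$ whenever $P_Vw=0$. For all $w\in\mathcal A_0$, it follows that

$$\Gamma(w)^{1/2}\le\sqrt T\,\|P_Vw\|+\sqrt{3\lambda}\,\|w\|.\tag{9}$$

**Every near-optimal law has a representative.** Let $\theta\in\mathcal S_\rho$, and take $\xi\le1$. Round each parameter in the direction that does not decrease the forecast at $x^*$. Let $u$ represent the rounded law. Then $\|u\|\le B$, so none of its partial signatures is discarded.

Forecasts are additive over terms, and the next signature depends only on the current signature and the next term. By induction, $\mathcal L$ contains a law $\theta'$ with the same signature as the rounded law and with $L(x^*;\theta')\ge L(x^*;\theta)$. Let $u'$ represent $\theta'$. The discarding rules give $\|u'\|\le4B$, as they do for every member of $\mathcal L$.

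Obtain $u''$ from $u'$ by copying the mean and the heavy components of $u$. Then $\|u''-u'\|_\infty\le2\xi$. Let $v$ and $v''$ be the centered parts of $u$ and $u''$. Both have norm at most $6B$. In each coordinate, they either agree or are both bounded by $\tau$. Equality of signatures also gives

$$\big|\|v''\|^2-\|v\|^2\big|=O(B\xi),\qquad\|P_V(v''-v)\|\le(\sqrt p+1)\xi.$$

Take $\tau\le1/W$. For each $j$, apply Lemma 3 to $\tilde c_j/C_0$, $\omega_jv$ and $\omega_jv''$, and use (9). The function $\Psi$ is $\mathrm{poly}$-Lipschitz in the supremum norm, which accounts for the parameter rounding and for $u''-u'$. We obtain

$$\Big|\Psi\Big(\frac{z_\theta-z_0}\sigma\Big)-\Psi(u')\Big|\le C_1\big(\tau+\sqrt\lambda+\sqrt p\,\xi\big),$$

where $C_1\le\mathrm{poly}$ does not depend on $\tau$, $\lambda$ or $\xi$. Choose $\tau$ and $\lambda$, and then $\xi$, so that the right side is at most $\eta$.

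For a law represented by $u$, the loss $F$ equals $\ell\,\mathbb E_P\varphi_o(u(x))$ plus a constant. Hence (8) gives

$$|F(\theta')-F(\theta)|\le5\eta\ell\le\epsilon/4.\tag{10}$$

**From $F$ to $L_{\rm fit}$.** This step is needed only in case (a). Apply Lemma 5 with the deterministic reference $z^\circ$, both to $P$ and to the empirical distribution. The latter is $\zeta$-regular with probability $0.999$, and both have $\mathbb Ea_o^2\le1001$. Then apply Lemma 6(i) to $\psi_o$. Outside a further event of probability $0.001$,

$$\big|[L_{\rm fit}(\theta)-L_{\rm fit}(\theta^\circ)]-[F(\theta)-F(\theta^\circ)]\big|\le2\eta\ell\le\epsilon/8\tag{11}$$

for all $\theta$ with $\|z_\theta-z^\circ\|\le6B\sigma$. This includes $\mathcal S_\rho$ and $\mathcal L$. We have used seven events, each of probability at least $0.999$.

**Correctness.** In both cases, every $\theta\in\mathcal S_\rho$ now has a representative $\theta'\in\mathcal L$ with no smaller forecast and with

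$$L_{\rm fit}(\theta')\le L_{\rm fit}(\theta)+\epsilon/2.$$

Applying this to a minimizer gives $L^\star\le L_{\rm fit}(\hat\theta)\le L^\star+\epsilon/2$. The threshold in Step 4 therefore admits the representative of every $\theta\in\mathcal S_\rho$, and it admits only members of $\mathcal S_{\rho+\epsilon}$. This proves the claim for $\theta^+$, and $\theta^-$ is symmetric. In case (a), (11) also gives $F(\hat\theta)\le F(\theta^\circ)+\epsilon$.

**Running time.** Each term has at most $(k\Lambda/(\xi\sigma))^{O(1)}$ discretized values. For the exponents, this holds because $\alpha_i\log\max X_i$ lies in $[0,\log\Lambda]$ and predictions are $\Lambda$-Lipschitz in that quantity.

A heavy index has $\|u_i\|^2>\tau^2/m$. A surviving signature therefore has at most $m(B^2+2)/\tau^2$ heavy entries. The heavy, variance and projection entries together take $k^{\mathrm{poly}}$ values, and the mean entry takes $O(k^2\Lambda/(\xi\sigma))$ values. Since $1/\sigma\le\ell^{-1/2}$, the total time is $k^{\mathrm{poly}}(N/\ell)^{O(1)}$. Take $M$ to exceed this exponent, the strength $\max\{4,2D\}$, and the required ratio $N/k$. $\square$

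### A.4 Proof of Theorem 1

We reduce from gap one-in-three satisfiability. Each clause requires exactly one of three distinct unnegated variables to be true. Each variable occurs in at least one clause and in at most a constant number. It is NP-hard to distinguish satisfiable instances from those in which every assignment falsifies a constant fraction of the clauses. This is the bounded-occurrence form of the PCP theorem (Arora et al., 1998), followed by the clause-by-clause reduction of Schaefer (1978). We call the two cases *yes* and *no*.

**Encoding.** Give each variable $v$ two covariates, $v$ and $v'$. Index the levels as $x=2^l$ with $l\in\{0,1,2,3\}$, and put $r_i=2^{-\alpha_i}\in[\frac14,\frac12]$. Write $[r]$ for a unit mass at $r$, and define

$$\nu_i=A_i(1-r_i)\,[r_i],\qquad p_l(r)=\sum_{0\le j<l}r^j.$$

Moving covariate $i$ from level $0$ to level $l$ lowers the prediction by $\int p_l\,d\nu_i$.

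Let $b=1/(4k)$. We use three kinds of *constraints*, each a set $T$ of covariates with a target measure $\nu_T$:

| Constraint | Target $\nu_T$ |
|---|---|
| a pair $\{v,v'\}$ | $b[\frac12]+b[\frac14]$ |
| a clause $\{v_1,v_2,v_3\}$ | $b[\frac12]+2b[\frac14]$ |
| its mirror $\{v_1',v_2',v_3'\}$ | $2b[\frac12]+b[\frac14]$ |

Put $e_T(l)=\int p_l\,d\big(\sum_{i\in T}\nu_i-\nu_T\big)$.

In a yes instance, take a satisfying assignment. Set $(\nu_v,\nu_{v'})=(b[\frac12],b[\frac14])$ for true variables, and the reverse for false ones. Set $E=1-\sum_iA_i$. This *satisfying law* lies in $\Theta$, has predictions in $[\frac12,1]$, and makes every $e_T$ vanish.

Call $T$ *violated* if $\max_l|e_T(l)|>\kappa b$, where $\kappa>0$ is a small absolute constant. We claim that in a no instance, every law violates $\Omega(k)$ constraints.

First suppose $e_T=0$ for a pair $T$. Then $\nu_v+\nu_{v'}$ and $\nu_T$ have the same moments of orders $0$, $1$ and $2$. Integrating the nonnegative function $(r-\frac14)(\frac12-r)$ shows that $\nu_v+\nu_{v'}$ is supported on the endpoints. It therefore equals $\nu_T$, and $\nu_v$ is $b[\frac12]$ or $b[\frac14]$.

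By compactness, after dividing the masses by $b$, the following holds for small $\kappa$. If a pair is not violated, then the mass of $\nu_v$ is within $b/100$ of $b$, and $r_v$ is within $1/100$ of an endpoint.

Declare $v$ true if $r_v>3/8$. If a clause and its three pairs are not violated, comparing first moments shows that exactly one of its variables is true. Bounded occurrence now gives the claim.

We also use the inequality $|\log z-\log y|\ge\frac12\min\{|z-y|,1\}$, valid for $z>0$ and $0<y\le1$.

**(a)** Include a base run with all levels $0$ and $y=1$. For each $T$ and each $l\ge1$, include a run with the covariates of $T$ at level $l$, all others at level $0$, and $y=1-\int p_l\,d\nu_T$. There are $O(k)$ runs.

In a yes instance, $L^\star=0$. In a no instance, every law violates some $T$. It then misses the base run or a run of $T$ by at least $\kappa b/2$. Hence $L^\star\ge ck^{-3}$.

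**(b)** Color the clauses with $O(1)$ colors so that clauses of one color are disjoint, and add one empty color. Each color partitions the covariates into its clauses, their mirrors, and the pairs of the remaining variables. Every constraint is a block of some partition.

Create one run for each choice of

- a color;
- a row $(l_T)$ of a fixed strength-four array over $\mathbb Z_4$, using one column per block;
- a shift $(s_1,s_2,s_3)\in\mathbb Z_4^3$; and
- a sign $\pm$.

The $j$th covariate of block $T$ gets level $l_T+s_j\bmod4$.

Among any three covariates, at most one block contains more than one of them. The shift makes those in that block independent and uniform. The others are made independent and uniform by their own labels. So the ladder has strength three.

Note that $\delta=b\sqrt k$. If $s=0$, set $y=1-\sum_T\int p_{l_T}\,d\nu_T$. Otherwise set $y=\bar z\,e^{\pm K\delta}$. Here $K$ is a large constant, and $\bar z$ is the grid mean of the law built as above from an arbitrary assignment. This mean does not depend on the assignment. For large $k$, all losses lie in $[1/64,64]$.

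Consider the two runs that share a choice with $s\ne0$, and let $w=\log(z_\theta(x)/\bar z)$. Their average loss is $\frac12h(w+K\delta)+\frac12h(w-K\delta)$. It is at least $h(K\delta)$, with equality when $|w|\le(K-1)\delta$. The excess is always at most $\delta|w|$, and hence at most $w^2/(K-1)$.

For the satisfying law, strength two shows that the ladder average of $w^2$ is $O(kb^2)=O(\delta^2)$. This law fits the runs with $s=0$ exactly. So in a yes instance,

$$L^\star\le\ell:=\tfrac{63}{64}h(K\delta)+\frac{C\delta^2}{K-1}.$$

In a no instance, fix any law. Some color has $\Omega(k)$ violated blocks. On the runs of this color with $s=0$, the error $z_\theta-y$ is a constant minus $\sum_Te_T(l_T)$. Since $e_T(0)=0$, each violated block contributes variance at least $\kappa^2b^2/8$. The error is thus an additive function of the labels with norm $\Omega(\delta)$. By (5), it has size $\Omega(\delta)$ on a constant fraction of these runs. Therefore

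$$L^\star\ge\tfrac{63}{64}h(K\delta)+c_1\delta^2,$$

with $c_1>0$ independent of $K$. Choose $K$ so that $C/(K-1)\le c_1/2$. Since $h(K\delta)=(K-\frac12)\delta^2$, the two bounds differ by a constant factor $1+\gamma_0$.

**(c)** Take a strength-$t$ array over $\mathbb Z_4$ with $Q\le(4k)^t$ rows, translated so that its first row is zero. Add each row, modulo $4$, to each run from (a), and take two copies of every result. This ladder has strength $t$.

The runs obtained from the first row keep their losses from (a). For every other row, give the two copies the losses $e$ and $1/e$. Their average fitting loss is at least $h(1)$ for every law, with equality for the satisfying law. Let $\ell=(1-1/Q)h(1)$. Then $L^\star=\ell$ in a yes instance, and $L^\star\ge\ell+c/(Qk^3)$ in a no instance. $\square$
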